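\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[text={16cm,22cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Cov}{Cov}

\title[Generic identifiability of reduced phylogenetic networks]{Generic Identifiability of Reduced Phylogenetic Networks with an Outgroup under the General Markov Model with Many States}
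\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sullivant found two sources of nonidentifiability in the displayed tree model. The edge leaving a hidden vertex of outdegree one can be contracted, and the conditional distribution at a reticulation does not determine the parameters that produce it. We prove that these, together with relabeling of hidden states, are the only obstructions to generic identifiability of binary networks with a known outgroup. The substitution model is the general Markov model with positive parameters, and the number of states must exceed a bound that is exponential in the level. There is no other restriction on the shape of the network or on the number of taxa. Under the same hypotheses we determine the dimension of the model. The number of states has to grow at least linearly with the level, and the theorem does not cover four-state models. Positivity is also needed: we give two different level-$2$ networks that have the same phylogenetic invariants for every number of states.
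\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic network describes a history in which lineages merge as well as split. In the \emph{displayed tree model}, each site of an alignment chooses one parent at every reticulation and then evolves by a Markov process along the resulting tree. Before a network can be estimated from such data, one needs to know how much of it is determined by the distribution of site patterns.

For trees under the general Markov model, Chang \cite{Chang} showed that the tree and its numerical parameters can be recovered. For networks, the known results concern low levels. Level-$1$ networks were treated under group-based models in \cite{GL,GvI,BHIM}, and a class of level-$2$ networks under the Jukes--Cantor model in \cite{Eng}. Casanellas, Fern\'andez-S\'anchez, Gross, Hollering and Sullivant \cite{CFGHS} obtained identifiability results and dimension formulas for level-$1$ networks under equivariant models, including the general Markov model. At arbitrary level, the Jukes--Cantor model separates trees from networks, up to $2$-blobs \cite{BHIM}, and a class of galled tree-child networks is identifiable from gene tree data \cite{AABR}.

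In the other direction, Sullivant \cite{Sul} viewed the displayed tree model as a graphical model and found two obstructions that are present for every number of states. First, the edge leaving a hidden vertex of outdegree one can be contracted without changing the model. This erases the order of stacked reticulations and removes $2$-blobs below the root. (See \cite{PS} for an earlier ambiguity of a similar kind.) Second, the inheritance probabilities and transition matrices at a reticulation matter only through a conditional distribution, which has fewer degrees of freedom than they do.

So the most one can hope to identify is the \emph{reduction} of the network, obtained by performing all of these contractions, together with the conditional distribution at each of its vertices. We prove that all of this is identifiable when there are enough states. The terms in the statement are defined in Section \ref{sec:model}.

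\begin{thm}\label{thm:main}
There is an absolute constant $\kappa$ such that the following holds for all $\ell\ge0$ and $k\ge 2^{\kappa(\ell+1)}$. Let $G$ and $G'$ be reduced networks of level at most $\ell$, with the same outgroup and the same leaves. Let $\theta$ and $\theta'$ be generic positive parameters for the general Markov model with $k$ states on $G$ and $G'$.

If $(G,\theta)$ and $(G',\theta')$ give the same distribution on the observed vertices, then there is an isomorphism $G\to G'$ that fixes the observed vertices. After the states of the hidden vertices are relabeled, it carries the conditional distribution at each vertex of $G$ to the one at its image.
\end{thm}

\begin{cor}\label{cor:main}
Let $k\ge 2^{\kappa(\ell+1)}$. Consider networks of level at most $\ell$ with a fixed outgroup and a fixed set of $n$ leaves, under the general Markov model with positive parameters.
\begin{enumerate}
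\item The model of a reduced network with $n+r-1$ hidden vertices has dimension
\[
(2n+2r-1)(k-1)^2+(2n+r)(k-1).
\]
\item If $G'$ has no more hidden vertices than $G$, then Theorem \ref{thm:main} holds for generic $\theta$ and every positive $\theta'$.
\item Two binary networks have the same model if and only if their reductions are isomorphic.
\end{enumerate}
\end{cor}

Here $r$ is the reticulation number of the reduced network. Part (2) gives generic identifiability, in the usual sense, among reduced networks with a given reticulation number. Some condition on a larger $G'$ is unavoidable, since an extra edge whose transition matrix has equal rows has no effect.

The networks need not be tree-child, galled or planar. They may contain triangles, and a blob with many reticulations may be seen through only three taxa. The price is the number of states. We make no attempt to optimize $\kappa$, and the theorem does not apply to $k=4$. No fixed number of states could work at all levels, since $k\ge2\ell+2$ is necessary (Proposition \ref{prop:lower}).

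\begin{ex}
The two reduced networks in Figure \ref{fig:slide} have level $2$, outgroup $0$, and leaves $a,b$. For every $k$, their models satisfy exactly the same polynomial equations (Proposition \ref{prop:slide}), so no phylogenetic invariant separates them. Nevertheless, Corollary \ref{cor:main} shows that for large $k$ a generic distribution from either one cannot be produced by the other.
\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=15pt},>=latex]
\node (o) at (1,4) {$0$}; \node (w) at (1,3) {$w$};
\node (u) at (0,2) {$u$}; \node (x) at (2,1.3) {$x$};
\node (a) at (0,0) {$a$}; \node (b) at (2,0) {$b$};
\foreach \s/\t in {o/w,w/u,w/x,u/a,u/x,x/a,x/b} \draw[->] (\s) to (\t);
\end{tikzpicture}
\hspace{2.5cm}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=15pt},>=latex]
\node (o) at (0.6,4) {$0$}; \node (x) at (0.6,3) {$x$};
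\node (w) at (2,2.1) {$w$}; \node (u) at (1,1.1) {$u$};
\node (a) at (0,0) {$a$}; \node (b) at (2,0) {$b$};
\foreach \s/\t in {o/x,x/w,x/a,w/u,w/b,u/a,u/b} \draw[->] (\s) to (\t);
\end{tikzpicture}
\caption{Two reduced networks with the same phylogenetic invariants.}
\label{fig:slide}
\end{figure}

The proof uses only the joint distributions of the outgroup and two leaves. Each is a $k\times k\times k$ tensor, with one summand for each state of each vertex where the two lineages can meet. There can be $(\ell+1)k$ summands, far too many for Kruskal's theorem, which is the usual tool for hidden variable models \cite{AMR}. The summands also share parameters, so results on generic tensor decompositions do not apply. Instead we locate the hidden states in the tangent space of the model, and then read the edges off a quadratic identity among path matrices.

Several ingredients are adapted from other settings. Tangent spaces are used to prove uniqueness of tensor decompositions in \cite{CO}. Our moment formula is a matrix version of the simple trek rule \cite{STD}; see \cite{DG} for binary variables. The sparsity argument in Section \ref{sec:sparse} is in the style of compressed sensing \cite{CT}, and the count of transcendence degrees in Section \ref{sec:edges} is close to an argument of Sontag \cite{Sontag}.

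The paper is organized as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:two} describes the distribution of the outgroup and two leaves. Section \ref{sec:sparse} shows that tangent vectors of low rank involve few hidden states, and Section \ref{sec:vertices} uses this to recover the hidden vertices. Section \ref{sec:edges} recovers the edges and completes the proofs. Section \ref{sec:sharp} shows why three of the hypotheses are needed.

\section{The displayed tree model and reduced networks}\label{sec:model}

This section fixes the class of networks and a convenient set of coordinates for the model.

\subsection{Networks}

\begin{defn}
A \emph{network} is a simple directed acyclic graph with at least two sinks, called \emph{leaves}, and a unique source $0$, called the \emph{outgroup}, which has outdegree one. The outgroup and the leaves are \emph{observed}, and all other vertices are \emph{hidden}.

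A network is \emph{binary} if its leaves have indegree one and every hidden vertex has (indegree, outdegree) equal to $(1,2)$ or $(2,1)$. It is \emph{reduced} if every hidden vertex has outdegree exactly two; indegrees are then unrestricted. The \emph{level} is the largest value of $\#\text{edges}-\#\text{vertices}+1$ over the blocks of the underlying undirected graph.
\end{defn}

An outgroup is usually drawn as a leaf attached to a hidden root. Reversing that edge by Bayes' rule and suppressing the old root gives the form above, with the same general Markov model. For binary networks our definition of level is the usual one.

Suppose a hidden vertex $v$ has only one child $c$. To \emph{contract} $v$, delete it and replace each edge $u\to v$ by $u\to c$, keeping the graph simple. This does not increase any outdegree. It does not increase the level either, since the result is a minor. Any two contractions commute. Starting from a binary network and contracting as long as possible therefore leads to a well-defined reduced network, its \emph{reduction}.

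\subsection{Parameters}

Each vertex $v$ carries a random variable $X_v$ with $k$ states. Distributions are row vectors, matrices act on them from the right, and $e_i$ is the point mass at state $i$. Let $\one$ be the column of ones, and put
\[
Z=\{z\in\CC^k: z\one=0\},\qquad d=\dim Z=k-1.
\]
Following \cite{Sul}, the displayed tree model is the graphical model in which the distribution of $X_v$ given its parents is
\begin{equation}\label{eq:cond}
\sum_{u\in\pa(v)}\pi^v_u\,e_{X_u}M^{uv}\;=\;\mu_v+\sum_{u\in\pa(v)}(e_{X_u}-e_1)\Lambda_{uv}.
\end{equation}
Here $\pi^v$ is a probability vector and the $M^{uv}$ are transition matrices. On the right, $\Lambda_{uv}\in\End(Z)$ is the restriction of $\pi^v_uM^{uv}$ to $Z$, and $\mu_v\one=1$. The \emph{model} of the network is the set of distributions of the observed variables that arise when the $\pi^v$, the $M^{uv}$ and the distribution of $X_0$ have positive entries.

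\begin{thm}[{\cite[Theorem 5.1]{Sul}}]\label{thm:sul}
Contracting a hidden vertex of outdegree one does not change the model.
\end{thm}

The list $\theta=((\Lambda_{uv}),(\mu_v)_{v\ne0})$ is equivalent to the list of conditional distributions, and we take it as the \emph{parameter}. A related reparametrization appears in \cite{CFGHS}. The distribution of $X_0$ is observed, so we leave it out and condition on $X_0$.

We call $\theta$ \emph{positive} if it comes from positive $\pi^v$ and $M^{uv}$. Positive parameters form a nonempty open subset of a real affine space. We call $\theta$ \emph{generic} if its coordinates in this affine space, with respect to a rational basis of $Z$, are algebraically independent over $\QQ$. Almost every positive parameter is generic. All probabilities are polynomials in $\theta$, so they also make sense for complex $\theta$.

All paths are directed. For a path $p$, let $\Lambda_p$ be the product of its edge matrices, in order, and set
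\[
F_{uv}=\sum_{p:\,u\to v}\Lambda_p .
\]
Thus $F_{vv}=I$, and $F=(I-\Lambda)^{-1}$ as block matrices. Let $H_v$ be the $k\times k$ transition matrix from $X_0$ to $X_v$. By \eqref{eq:cond}, its restriction to $Z$ is $F_{0v}$.

Given any vector $m_0$ with $m_0\one=1$, put $m_v=m_0H_v$. Since $m_v=\mu_v+\sum_u(m_u-e_1)\Lambda_{uv}$, the $m_v$ can replace the $\mu_v$ as coordinates.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Contracting a vertex, or deleting all vertices that have no path to a given set of leaves, takes generic positive parameters to generic positive parameters. It preserves $H_v$, $F_{uv}$ and the joint distribution for the vertices that remain.
\item If $\theta$ is generic, then every nonempty sum of path matrices is invertible. In particular, every $H_v$ is invertible, and $F_{uv}\neq0$ exactly when there is a path from $u$ to $v$.
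\item If $\theta$ is positive and $u\ne v$, then $F_{uv}$ is a strict contraction of the real part of $Z$ in the $\ell^1$ norm.
\item Let $v$ be hidden and let $g$ be invertible with $g\one=\one$. The substitution
\[
\Lambda_{uv}\mapsto\Lambda_{uv}g,\qquad \Lambda_{vc}\mapsto g^{-1}\Lambda_{vc},\qquad m_v\mapsto m_vg
\]
replaces $H_v$ by $H_vg$ and fixes every other $H_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), summing out a vertex $v$ with only child $c$ replaces $\Lambda_{uc}$ by $\Lambda_{uc}+\Lambda_{uv}\Lambda_{vc}$, where a missing edge counts as zero. It leaves the remaining $m_u$ unchanged. The new transition matrices are convex combinations of products of the old ones. Deletion just forgets coordinates. Both operations are surjective polynomial maps over $\QQ$, so they preserve genericity.

For (b), the determinant of the sum is nonzero when all edge matrices equal $I$. For (c), a positive transition matrix strictly contracts the real part of $Z$. The matrix $F_{uv}$ is a nonnegative combination of such matrices. Its total weight is the probability that the lineage of $v$ passes through $u$, which is at most one. For (d), the factors $g$ and $g^{-1}$ cancel along any path through $v$.
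\end{proof}

\section{Networks with two leaves}\label{sec:two}

In this section we restrict a reduced network $G$ to two leaves and compute the resulting distribution.

\subsection{Forks}

\begin{defn}
Let $a\ne b$ be leaves. A vertex $v$ is a \emph{fork} for $a,b$ if there are paths from $v$ to $a$ and from $v$ to $b$ that meet only in $v$. The set of forks is denoted $\cF_{ab}$. The network $G_{ab}$ is obtained by deleting the vertices with no path to $\{a,b\}$ and then contracting as long as possible.
\end{defn}

\begin{lemma}\label{lem:forks}
Let $G$ be a reduced network of level at most $\ell$.
\begin{enumerate}[label=(\alph*)]
\item If a hidden vertex $v$ has a path to a leaf $a$, then $v\in\cF_{ac}$ for some leaf $c$.
\item The network $G_{ab}$ is reduced, its set of hidden vertices is $\cF_{ab}$, and $\#\cF_{ab}\le\ell+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order the vertices topologically, with the leaves last. Put tokens on the two children of $v$. Repeatedly move the earlier token to a child not occupied by the other token. Vacated vertices precede both tokens, so the tokens trace disjoint paths, and they stop at two leaves. Now take a path from $v$ to $a$. From its last vertex on either of the two paths, use it to reroute that path to $a$.

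(b) Deletion and contraction do not affect whether a remaining vertex is a fork, and they never remove a fork. By (a), every hidden vertex of $G_{ab}$ is a fork.

Let $m=\#\cF_{ab}$. Each fork is joined to $0$, $a$ and $b$ by three paths that are otherwise disjoint. Hence no third vertex separates two forks, and all forks lie in one block of $G_{ab}$. Since $0,a,b$ are pairwise nonadjacent, no other block contains a cycle. The level of $G_{ab}$ is therefore $(2m+1)-(m+3)+1=m-1$. It is at most $\ell$ because $G_{ab}$ is a minor of $G$.
\end{proof}

A path is determined by its vertex set. So $G_{ab}$ has at most
\[
L=2^{\ell+4}
\]
paths, including those of length zero. Until Section \ref{sec:many}, all networks are reduced, have leaves $a$ and $b$, and have at most $L$ paths. The child of $0$ is denoted $w$.

\subsection{The distribution of two leaves}

For a hidden vertex $v$, define
\[
Q_v=\sum_{(p,q)}\Lambda_p\otimes\Lambda_q\in\End(Z)\otimes\End(Z),
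\]
where the sum is over paths $p:v\to a$ and $q:v\to b$ that meet only in $v$. Sorting arbitrary pairs of paths by their last common vertex gives, for every vertex $v$,
\begin{equation}\label{eq:quad}
F_{va}\otimes F_{vb}=\sum_{u\text{ hidden}}(F_{vu}\otimes F_{vu})\,Q_u .
\end{equation}

A \emph{hidden state} is a pair $\beta=(v,i)$, where $v$ is a hidden vertex and $i$ is a state. Let $h_\beta$ be column $i$ of $H_v$, so that $\sum_ih_{v,i}=\one$. Fix $m_0$ with $m_0\one=1$, and put $\xi_\beta=e_i-m_v\in Z$.

Let $P\in\CC^k\otimes\CC^k\otimes\CC^k$ be the distribution of $(X_a,X_b)$ given $X_0$, with the first factor indexed by $X_0$. Let $\widetilde P$ be the conditional expectation of $(e_{X_a}-m_a)\otimes(e_{X_b}-m_b)$ given $X_0$. The difference $P-\widetilde P$ depends only on $m_0$ and on the margins $H_a,H_b$ of $P$.

\begin{prop}\label{prop:moment}
For all $\theta$ and $m_0$,
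\begin{equation}\label{eq:moment}
\widetilde P=\sum_{\beta=(v,i)}h_\beta\otimes(\xi_\beta\otimes\xi_\beta)Q_v .
\end{equation}
\end{prop}

\begin{proof}
This is a polynomial identity, so we may assume that $\theta$ is positive. Give $X_0$ an arbitrary distribution $x$. If $v$ comes after $u$ in a topological order, then \eqref{eq:cond} gives
\[
\Cov(e_{X_u},e_{X_v})=\sum_{t\in\pa(v)}\Cov(e_{X_u},e_{X_t})(I\otimes\Lambda_{tv}).
\]
Start from $(a,b)$ and expand the later vertex until the two vertices coincide. This yields
\[
\Cov(e_{X_a},e_{X_b})=\sum_v\Cov(e_{X_v},e_{X_v})\,Q_v .
\]
The mean of $e_{X_v}-m_v$ is $y_v=(x-m_0)F_{0v}$, and $y_a\otimes y_b=\sum_v(y_v\otimes y_v)Q_v$ by \eqref{eq:quad}. Add the two identities. Since
\[
\Cov(e_{X_v},e_{X_v})+y_v\otimes y_v=\sum_i(xh_{v,i})\,\xi_{v,i}\otimes\xi_{v,i},
\]
the result is \eqref{eq:moment} evaluated at $x$.
\end{proof}

\subsection{Tangent vectors}

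For $\beta=(v,i)$ and paths $p:v\to a$ and $q:v\to b$, put
\[
a_{\beta,p}=\xi_\beta\Lambda_p,\qquad b_{\beta,q}=\xi_\beta\Lambda_q .
\]
Let $A_\beta$ be the span of the $a_{\beta,p}$, and let $B_\beta$ be the span of the $b_{\beta,q}$. Define
\[
S=\sum_\beta A_\beta\otimes B_\beta,\qquad
W_\beta=A_\beta\otimes Z+Z\otimes B_\beta,\qquad
\cT=\CC^k\otimes S+\sum_\beta h_\beta\otimes W_\beta .
\]
These spaces depend on $\theta$ and $m_0$. By a \emph{tangent vector} at $\theta$ we mean a vector in the image of the differential of $\theta\mapsto P$.

\begin{lemma}\label{lem:tangent}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every tangent vector in $\CC^k\otimes Z\otimes Z$ belongs to $\cT$, for every choice of $m_0$.
\item For $v$ hidden and $i\ne j$, the tensor $h_{v,i}\otimes(e_i-e_j)^{\otimes2}Q_v$ is a tangent vector.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a vector does not move $H_a$ or $H_b$, so it is also the derivative of $\widetilde P$. Now apply the product rule to \eqref{eq:moment}.

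(b) The substitution in Lemma \ref{lem:basic}(d) fixes $H_a$, $H_b$ and the summands of \eqref{eq:moment} at vertices other than $v$. In the summands at $v$, its effect is to replace $H_v$ by $H_vg$ and $\xi_{v,l}$ by $e_lg^{-1}-m_v$. Take $g=I+t\,e_i^{\mathsf T}(e_j-e_i)$ and differentiate at $t=0$. Omitting $v$ from the subscripts, we get
\[
h_i\otimes\bigl(\xi_j\otimes\xi_j-\xi_i\otimes\xi_i+(\xi_i-\xi_j)\otimes\xi_i+\xi_i\otimes(\xi_i-\xi_j)\bigr)Q_v
=h_i\otimes(\xi_i-\xi_j)^{\otimes2}Q_v. \qedhere
\]
\end{proof}

\section{Tangent vectors of low rank}\label{sec:sparse}

The tangent vectors in Lemma \ref{lem:tangent}(b) have rank at most $L$, however large $k$ is. In this section we show that such a vector can involve only a bounded number of hidden states. We prove this by estimates near one well-chosen complex parameter, and then pass to generic parameters.

The letter $C$ denotes a quantity, possibly different at each occurrence, that is bounded by a fixed polynomial in $L$. The phrase ``$k$ is large'' means $k\ge C$; this is the source of the bound $2^{\kappa(\ell+1)}$. We put $\varepsilon=k^{-1/3}$ and use the standard Hermitian inner product on vectors, matrices and arrays.

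For a path $p:v\to a$, let $\sigma(p)$ be the formal sum of all paths from $0$ to $a$ that end with $p$. Let $\cR_a$ be the space of arrays $(c_{\beta,p})$ such that $c_{(v,i),p}=c_{v,p}$ does not depend on $i$ and $\sum_{v,p}c_{v,p}\,\sigma(p)=0$. For every row vector $x$,
\begin{equation}\label{eq:sum}
\sum_i(xh_{v,i})\,\xi_{v,i}=\bigl(x-(x\one)m_0\bigr)F_{0v}.
\end{equation}
Hence $\sum c_{\beta,p}\,h_\beta\otimes a_{\beta,p}=0$ for all $c\in\cR_a$, whatever $\theta$ and $m_0$ are. Define $\cR_b$ in the same way.

Let $E_{\beta,p}\in\End(Z)$ be the map $z\mapsto(zh_\beta)a_{\beta,p}$, which is the restriction of $h_\beta\otimes a_{\beta,p}$ to $Z$. Finally, let $\zeta\in Z$ be an auxiliary vector. We refer to
\begin{equation}\label{eq:families}
\{h_\beta\},\qquad \{a_{\beta,p}\}\cup\{\zeta\Lambda_o\}_{o:\,0\to a},\qquad \{b_{\beta,q}\}\cup\{\zeta\Lambda_o\}_{o:\,0\to b}
\end{equation}
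as the \emph{three families}.

\subsection{A nearly orthogonal point}

\begin{lemma}\label{lem:random}
If $k$ is large, then the following hold on a nonempty Euclidean open set of complex triples $(\theta,m_0,\zeta)$.
\begin{enumerate}[label=(\roman*)]
\item In each of the three families $\{f_j\}$, we have $\|f_j\|\ge\frac12$ and $|\langle f_j,f_l\rangle|\le C\varepsilon$ for $j\neq l$. Also $\|\sum c_jf_j\|\le C\|c\|$ for all $c$.
\item $\|\sum c_{\beta,p,q}\,a_{\beta,p}\otimes b_{\beta,q}\|\ge\|c\|/C$ for all $c$.
\item $\|\sum c_{\beta,p}E_{\beta,p}\|\ge\|c\|/C$ for all $c\perp\cR_a$. The same holds with $b$ in place of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity it suffices to find one point where the inequalities hold with room to spare. Identify the states with $\mathbb Z/k$. Let $\omega=e^{2\pi\sqrt{-1}/k}$ and $\chi_s=k^{-1/2}(\omega^{si})_i$. The $\chi_s$ with $s\ne0$ form an orthonormal basis of $Z$. For each edge $e$, define $\chi_s\Lambda_e=\lambda_e(s)\chi_s$, where the $\lambda_e(s)$ are independent and uniform on the unit circle. Let every $m_v$ be the uniform distribution, and take $\zeta=e_0-m_0$. Write $\lambda_p$ for the product of the $\lambda_e$ along $p$.

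Let $p,q,p',q'$ be paths of positive length with $(p,q)\ne(p',q')$, and let $j,n\in\mathbb Z/k$. Let $t$ denote either $n-s$ or, provided $n\ne0$, $s+n$. Consider the inequality
\begin{equation}\label{eq:conc}
\Bigl|\sum_{s:\ s,t\ne0}\omega^{js}\lambda_p(s)\lambda_q(t)\overline{\lambda_{p'}(s)\lambda_{q'}(t)}\Bigr|\le\varepsilon k .
\end{equation}
Every term with $s\ne t$ has mean zero, and at most two terms have $s=t$. Each random vector $(\lambda_e(s))_e$ affects at most two terms. By the bounded differences inequality \cite{McD}, \eqref{eq:conc} fails with probability at most $4\exp(-c_0k^{1/3})$, for an absolute constant $c_0>0$. There are at most $2L^4k^2$ such inequalities, so we can fix the $\lambda_e(s)$ so that all of them hold. Taking $q=q'$ bounds the corresponding sums for a single pair $p\ne p'$ by $\varepsilon k+1$.

Put $\varphi_v=\sum_{o:\,0\to v}\lambda_o$. Then $H_v$ is circulant, with eigenvalue $\varphi_v(s)$ on $\chi_s$ for $s\neq 0$ and eigenvalue $1$ on $\chi_0$. Also
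\[
a_{(v,i),p}=k^{-1/2}\sum_{s\ne0}\omega^{-si}\lambda_p(s)\chi_s .
\]
Expand an inner product in one of the three families as a sum over pairs of paths. A pair of distinct paths contributes $O(\varepsilon)$. A pair of equal paths contributes $1+O(1/k)$ if the two states agree, and $O(1/k)$ otherwise. This gives the first two claims in (i). The third holds because each $\Lambda_p$ is unitary and each $H_v$ has operator norm at most $L$.

For (ii), take the unitary Fourier transform of $c$ in the state index:
\[
\hat c_{v,p,q}(n)=k^{-1/2}\sum_i\omega^{-ni}c_{(v,i),p,q}.
\]
The square of the left side of (ii) is
\[
\sum_n\frac1k\sum_{s\ne0,n}\Bigl|\sum_{v,p,q}\hat c_{v,p,q}(n)\,\lambda_p(s)\lambda_q(n-s)\Bigr|^2 ,
\]
which is at least $(1-C\varepsilon)\|c\|^2$ by \eqref{eq:conc}.

In the same way, the square of the left side of (iii) is
\[
\sum_n\frac1k\sum_{s\ne0,n}\Bigl|\sum_{v,p}\ \sum_{o:\,0\to v}\hat c_{v,p}(n)\,\lambda_o(s-n)\lambda_p(s)\Bigr|^2 .
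\]
By \eqref{eq:conc}, the summand for $n\neq0$ is at least $\frac12\|\hat c(n)\|^2$. For $n=0$, the product $\lambda_o\lambda_p$ depends only on the concatenated path, so that summand is at least $\frac12\|\sum\hat c_{v,p}(0)\sigma(p)\|^2$.

Any two of the sets of paths occurring in the $\sigma(p)$ are nested or disjoint. So the matrix with columns $\sigma(p)$ is totally unimodular. A maximal invertible submatrix then has an inverse with entries in $\{0,\pm1\}$, and the nonzero singular values are at least $1/L$. If $c\perp\cR_a$, then $\hat c(0)$ is orthogonal to the kernel of this matrix, and (iii) follows.
\end{proof}

The inequalities for linear combinations in Lemma \ref{lem:random} remain true when the coefficients are vectors, as one sees coordinate by coordinate. The last inequality in (i) is equivalent to the Bessel inequality $\sum_j|\langle x,f_j\rangle|^2\le C\|x\|^2$.

\subsection{Sparsity}

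\begin{prop}\label{prop:sparse}
There is a number $N\le C$ such that the following hold when $k$ is large and $(\theta,m_0,\zeta)$ is generic.
\begin{enumerate}[label=(\alph*)]
\item Each of the three families is linearly independent when $\beta$ is restricted to a set of at most $3N+3$ hidden states.
\item The tensors $a_{\beta,p}\otimes b_{\beta,q}$ are linearly independent. In every linear relation among the $E_{(v,i),p}$, the coefficients do not depend on $i$.
\item Suppose that $x\otimes D\in\cT$, with $x\ne0$ and $D\in (Z\otimes Z)\setminus S$. Then $x=\sum_{\beta\in J}c_\beta h_\beta$, where $\#J\le N$, every $c_\beta$ is nonzero, and $D\in W_\beta+S$ for every $\beta\in J$.
\item If $D\in S$ has rank at most $3L$, then $D\in\sum_{\beta\in J}A_\beta\otimes B_\beta$ for some $J$ with $\#J\le N$.
\end{enumerate}
\end{prop}

\begin{proof}
For fixed $N$, the triples satisfying (a)--(d) form a constructible set defined over $\QQ$. If this set contains a Euclidean open set, then it contains a nonempty Zariski open set defined over $\QQ$, and hence every generic triple. So we may work in the open set of Lemma \ref{lem:random}.

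Part (b) follows from (ii) and (iii). Once $N$ has been chosen, (a) follows from (i) for large $k$, because the Gram matrices are diagonally dominant.

\emph{A lower bound.} Consider arrays $\psi=(y_{\beta,p},z_{\beta,q})$ of vectors in $Z$, and put
\[
t_\beta(\psi)=\sum_pa_{\beta,p}\otimes y_{\beta,p}+\sum_qz_{\beta,q}\otimes b_{\beta,q}\in W_\beta .
\]
Let a bar denote orthogonal projection onto $S^\perp$. Put $\Psi(\psi)=\sum_\beta h_\beta\otimes\bar t_\beta(\psi)$, and let $\cN$ be the kernel of $\Psi$. We claim that
\begin{equation}\label{eq:gap}
\|\Psi(\psi)\|\ge\operatorname{dist}(\psi,\cN)/C .
\end{equation}
We may assume that $\psi\perp\cN$. Then $y_{\beta,p}\perp B_\beta$ and $z_{\beta,q}\perp A_\beta$. Also $y\perp\cR_a\otimes Z$ and $z\perp\cR_b\otimes Z$. For suitable vectors $x_{\beta,p,q}$ we have $\Psi(\psi)=T_1+T_2+T_3$, where
\[
T_1=\sum x_{\beta,p,q}\otimes a_{\beta,p}\otimes b_{\beta,q},\quad
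T_2=\sum h_\beta\otimes a_{\beta,p}\otimes y_{\beta,p},\quad
T_3=\sum h_\beta\otimes z_{\beta,q}\otimes b_{\beta,q}.
\]
By (ii) and (iii), these have norms at least $\|x\|/C$, $\|y\|/C$ and $\|z\|/C$. Next,
\[
\langle T_2,T_3\rangle=\sum\langle h_\beta,h_\gamma\rangle\langle a_{\beta,p},z_{\gamma,q}\rangle\langle y_{\beta,p},b_{\gamma,q}\rangle .
\]
The terms with $\beta=\gamma$ vanish. In the others, the first factor is at most $C\varepsilon$ in absolute value. The Cauchy--Schwarz and Bessel inequalities give $|\langle T_2,T_3\rangle|\le C\varepsilon\|y\|\|z\|$. The same argument gives $|\langle T_1,T_2\rangle|\le C\varepsilon\|x\|\|y\|$ and $|\langle T_1,T_3\rangle|\le C\varepsilon\|x\|\|z\|$. For large $k$ this proves \eqref{eq:gap}.

\emph{Proof of (c).} Normalize $\|\bar D\|=1$. Let $n_\beta$ be the norm of the linear functional $\psi\mapsto\langle t_\beta(\psi),\bar D\rangle$. The Bessel inequality, applied to the rows and columns of $\bar D$, gives $\sum n_\beta^2\le C$. For a threshold $\eta>0$ to be chosen, put $J=\{\beta:n_\beta>\eta\}$. Then $\#J\le C/\eta^2$. None of the constants $C$ below depends on $\eta$.

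Among the solutions of $\Psi(\psi)=x\otimes\bar D$, choose one for which the part $\psi^\circ$ indexed outside $J$ has the smallest norm, and call this norm $\tau$. By minimality, $\operatorname{dist}(\psi^\circ,\cN)\ge\tau$. So $\|\Psi(\psi^\circ)\|\ge\tau/C$.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by the $h_\gamma$ with $\gamma\in J$. By (i), if $f$ is a unit vector in this kernel and $\beta\notin J$, then $|\langle h_\beta,f\rangle|\le C\varepsilon\sqrt{\#J}$. Also by (i),
\[
\Bigl\|\sum_{\beta\notin J}c_\beta t_\beta(\psi)\Bigr\|\le C\tau\max_\beta|c_\beta|
\]
for all scalars $c_\beta$. Summing over an orthonormal basis of the kernel, we see that applying $\Pi$ to the first factor changes $\Psi(\psi^\circ)$ by at most $C\varepsilon\tau\,\#J$. Since $\Pi$ kills the terms indexed by $J$,
\begin{equation}\label{eq:proj}
\Pi x\otimes\bar D=\sum_{\beta\notin J}\Pi h_\beta\otimes\bar t_\beta(\psi).
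\end{equation}
Therefore $\|\Pi x\|\ge\tau/C-C\varepsilon\tau\,\#J$. On the other hand, pairing \eqref{eq:proj} with $\bar D$ gives
\[
\|\Pi x\|=\Bigl\|\sum_{\beta\notin J}\langle t_\beta(\psi),\bar D\rangle\,\Pi h_\beta\Bigr\|\le C\eta\tau .
\]
Choose $1/\eta$ to be a sufficiently large polynomial in $L$, and then take $k$ large. The two bounds force $\tau=0$.

Thus $x\otimes\bar D=\sum_{\beta\in J}h_\beta\otimes\bar t_\beta(\psi)$. These $h_\beta$ are independent, so $x=\sum c_\beta h_\beta$ and $\bar t_\beta(\psi)=c_\beta\bar D$. Discarding the $\beta$ with $c_\beta=0$ proves (c).

\emph{Proof of (d).} Write $D=\sum c_{\beta,p,q}\,a_{\beta,p}\otimes b_{\beta,q}$. There is an orthogonal projection $R$ of rank at most $3L$ with $(I\otimes R)D=D$. The Bessel inequality gives $\sum\|Rb_{\beta,q}\|^2\le C$. Let $J$ be the set of $\beta$ such that $\|Rb_{\beta,q}\|>\eta$ for some $q$, so that $\#J\le C/\eta^2$.

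Let $D^\circ$ be the part of the sum indexed outside $J$, and let $\tau$ be the norm of its coefficients. Let $\Pi$ be the orthogonal projection with kernel $\sum_{\beta\in J}A_\beta$. Then
\[
(\Pi\otimes I)D^\circ=(\Pi\otimes I)D=(\Pi\otimes R)D=(\Pi\otimes R)D^\circ .
\]
By (i) and (ii), as above, the left side has norm at least $\tau/C-C\varepsilon\tau\,\#J$. By (i), the right side has norm at most $C\eta\tau$. So $\tau=0$, with $\eta$ and $k$ chosen as before. We take $N$ to be the larger of the two bounds on $\#J$.
\end{proof}

\section{Recovering the hidden vertices}\label{sec:vertices}

We now compare two networks with the same distribution. The idea is to apply Proposition \ref{prop:sparse} for one network to the tangent vectors supplied by the other. Primes denote objects attached to $(G',\theta')$. Positivity is not used in this section.

\begin{thm}\label{thm:vertices}
Let $k$ be large. Let $G$ and $G'$ be reduced networks with leaves $a,b$ and at most $L$ paths each. Let $\theta$ and $\theta'$ be generic parameters with $P=P'$. Then the hidden vertices of $G$ and $G'$ can be identified, and the states in $G'$ relabeled, so that $H_v=H'_v$ and $Q_v=Q'_v$ for every hidden vertex $v$.
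\end{thm}

\begin{proof}
The Zariski closures of the images of the two parametrizations are irreducible varieties defined over $\QQ$, and $P$ is a generic point of each. So the varieties are equal. By generic smoothness, the images of the two differentials are both equal to the tangent space at $P$.

Choose $m_0$ and $\zeta$ with coordinates algebraically independent over $\QQ(\theta,\theta')$. Then Proposition \ref{prop:sparse} applies to both networks. We refer to its parts as (a)--(d).

For $D\in Z\otimes Z$, let $\cL(D)$ be the smallest subspace with $D\in\cL(D)\otimes Z$. For a set $K$ of at most $3N+3$ hidden states of $G$, put $A_K=\bigoplus_{\beta\in K}A_\beta$. By (a), the rule $a_{\beta,p}\mapsto\sigma(p)$ defines a linear map on $A_K$, which we also call $\sigma$. It is injective on each single $A_\beta$.

\smallskip
\emph{Step 1. If $D$ has entries in $\QQ(\theta,\theta')$ and $\cL(D)\subseteq A_K$, then $\sigma$ vanishes on $\cL(D)$. In particular, $\cL(D)\cap A_\beta=0$ for every $\beta\in K$.}

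The inclusion is a polynomial condition on $m_0$ over $\QQ(\theta,\theta')$. It therefore also holds at the generic point $m_0+\zeta$. This change replaces $a_{\beta,p}$ by $a_{\beta,p}-\zeta\Lambda_{\sigma(p)}$, where $\Lambda$ is extended linearly to formal sums of paths. So each $f\in\cL(D)$ equals $\tilde f-\zeta\Lambda_{\sigma(\tilde f)}$ for some $\tilde f\in A_K$. By (a), $f=\tilde f$ and $\sigma(f)=0$.

\smallskip
Fix a hidden vertex $v'$ of $G'$, and write
\[
h_i'=h'_{v',i},\qquad D_{ij}=(e_i-e_j)^{\otimes2}Q'_{v'}\quad(i\neq j).
\]
The matrix $D_{ij}=D_{ji}$ has rank at most $L$, and it is nonzero by (a) for $G'$. By Lemma \ref{lem:tangent}, both $h_i'\otimes D_{ij}$ and $h'_j\otimes D_{ij}$ lie in $\cT$.

\smallskip
\emph{Step 2. There are distinct hidden states $\beta_i$ of $G$ and scalars $c_i\neq0$ such that $h'_i=c_ih_{\beta_i}$ and $\cL(D_{ij})\subseteq A_{\beta_i}\oplus A_{\beta_j}$.}

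First, $D_{ij}\notin S$. Otherwise (d) would write it as a sum of at most $N$ terms from spaces $A_\beta\otimes B_\beta$. The corresponding $B_\beta$ are independent, so $\cL(D_{ij})$ would contain a nonzero vector of some $A_\beta$. This contradicts Step 1.

By (c), $h'_i$ is a combination of the $h_\beta$ with $\beta$ in a set $J_i$ of size at most $N$. By (a), $J_i$ does not depend on $j$. We have $D_{ij}\in W_\beta+S$ for every $\beta\in J_i\cup J_j$. Take two or three such $\beta$. Elements of $W_\beta$ have rank at most $2L$, so (d) applies to the summand in $S$. Hence there is a set $K$ of size at most $3N+3$, containing the chosen states, such that each of them satisfies
\[
D_{ij}\in W_\beta+\sum_{\gamma\in K}A_\gamma\otimes B_\gamma .
\]
Write $D_{ij}$ in block form, using the independent spaces $A_\gamma$ and $B_\gamma$ for $\gamma\in K$, and one complement on each side. The display says that every nonzero block lies in row $\beta$, in column $\beta$, or in a position $(\gamma,\gamma)$ with $\gamma\in K$. If this held for three different $\beta$, only the positions $(\gamma,\gamma)$ would remain, and $D_{ij}$ would lie in $S$. So $\#(J_i\cup J_j)\le2$ for all $i\ne j$.

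If some $J_i$ had two elements, then all the $h'_j$ would lie in a plane. They are linearly independent, so $J_i=\{\beta_i\}$ with the $\beta_i$ distinct. The only possible off-diagonal blocks of $D_{ij}$ are now $(\beta_i,\beta_j)$ and $(\beta_j,\beta_i)$. A nonzero block $(\gamma,\gamma)$ with $\gamma\ne\beta_i,\beta_j$ would put a nonzero vector of $A_\gamma$ in $\cL(D_{ij})$, contrary to Step 1. This proves Step 2.

No two of the vectors $h'_\gamma$ are proportional. So, as $v'$ varies, we obtain an injection from the hidden states of $G'$ to those of $G$.

\smallskip
\emph{Step 3. The factors of $Q'_{v'}$ in terms of $G$.}

Write $Q'_{v'}=\sum_t\alpha_t\otimes\tilde\alpha_t$ with as few terms as possible. The $\alpha_t$ are independent combinations of the path matrices from $v'$ to $a$ in $G'$, and likewise for the $\tilde\alpha_t$ and $b$. By (a) for $G'$, the vectors $(e_i-e_j)\tilde\alpha_t$ are independent. So $(e_i-e_j)\alpha_t\in\cL(D_{ij})$.

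Apply $\alpha_t$ to the identity $(e_i-e_j)+(e_j-e_l)=e_i-e_l$, and compare components in $A_{\beta_i}\oplus A_{\beta_j}\oplus A_{\beta_l}$. This gives vectors $f_{i,t}\in A_{\beta_i}$ with
\begin{equation}\label{eq:cocycle}
(e_i-e_j)\alpha_t=f_{i,t}-f_{j,t}\qquad\text{for all }i,j .
\end{equation}
By Step 1, $\sigma(f_{i,t})$ does not depend on $i$. It is nonzero, since otherwise all $f_{i,t}$ would vanish and $\alpha_t$ would be zero. Because $\sigma$ is injective on each $A_\beta$, we conclude that
\begin{equation}\label{eq:coeff}
f_{i,t}=\sum_p\rho_{v,t,p}\,a_{\beta_i,p},
\end{equation}
where $v$ is the vertex of $\beta_i$. The coefficients depend on $i$ only through $v$, and for each $t$ they are not all zero.

For $z\in Z$ we have $zF'_{0v'}=\sum_i(zh'_i)e_i$, and these coefficients sum to zero. So \eqref{eq:cocycle} and \eqref{eq:coeff} give
\begin{equation}\label{eq:expand}
F'_{0v'}\alpha_t=\sum_i\sum_p c_i\,\rho_{v,t,p}\,E_{\beta_i,p},
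\end{equation}
where again $v$ is the vertex of $\beta_i$.

\smallskip
\emph{Step 4. All the $\beta_i$ lie at one vertex, and every $c_i$ equals $1$.}

The matrices $F_{0a}$ and $F_{0b}$ are determined by $P$. So \eqref{eq:quad} for $G'$ reads
\[
\sum_{v'}\sum_tF'_{0v'}\alpha_t\otimes F'_{0v'}\tilde\alpha_t=F_{0a}\otimes F_{0b},
\]
where the $\alpha_t$ and $\tilde\alpha_t$ depend on $v'$. Expand the first factors on the left by \eqref{eq:expand}. On the right, use $F_{0a}=\sum_{l,p}E_{(w,l),p}$, which follows from \eqref{eq:sum}. By (b), the matrix coefficient of $E_{(v,l),p}$ on the left does not depend on $l$.

Return to our fixed $v'$. Since the map on hidden states is injective, the coefficient of $E_{\beta_i,p}$ is
\[
c_i\sum_t\rho_{v,t,p}\,F'_{0v'}\tilde\alpha_t .
\]
The sum is nonzero for some $p$, because the $\tilde\alpha_t$ are independent and $F'_{0v'}$ is invertible. Hence $c_i$ depends only on the vertex $v$ of $\beta_i$; call it $c(v)$. Let $\Sigma_v$ be the set of $l$ for which $(v,l)$ is one of the $\beta_i$. Then $\sum_v\#\Sigma_v=k$, and
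\[
\one=\sum_ih'_i=\sum_vc(v)\sum_{l\in\Sigma_v}h_{v,l}.
\]
By Lemma \ref{lem:basic}(d), the $H_v$ can be chosen to be any invertible matrices with row sums one, independently for different $v$. If all nonempty $\Sigma_v$ were proper, then $\one$ and the corresponding inner sums would therefore be linearly independent for generic $\theta$, since $k>L$. This contradicts the display. So one $\Sigma_v$ contains all $k$ states, and $c(v)=1$.

\smallskip
\emph{Step 5. Conclusion.}

Identify $v'$ with this vertex $v$, and relabel its states so that $\beta_i=(v,i)$. Then $H'_v=H_v$. Equations \eqref{eq:cocycle} and \eqref{eq:coeff} now say that $\alpha_t=\sum_p\rho_{v,t,p}\Lambda_p$. The same argument applies to the second factors. Thus
\[
Q'_v=\sum_{p:\,v\to a}\ \sum_{q:\,v\to b}r_{p,q}\,\Lambda_p\otimes\Lambda_q
\]
for some scalars $r_{p,q}$, where the paths are taken in $G$. Put $r_{p,q}=0$ at hidden vertices of $G$ that have not been matched. Formula \eqref{eq:moment} for $G'$ becomes
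\[
\widetilde P=\sum r_{p,q}\,h_\beta\otimes a_{\beta,p}\otimes b_{\beta,q}.
\]
Compare this with \eqref{eq:moment} for $G$, using (b). We find that $r_{p,q}=1$ when $p$ and $q$ meet only in their first vertex, and $r_{p,q}=0$ otherwise. Every hidden vertex of $G$ is a fork, so every one has been matched, and $Q'_v=Q_v$.
\end{proof}

\section{Recovering the edges}\label{sec:edges}

Theorem \ref{thm:vertices} finds the hidden vertices but does not say how they are joined. In this section we recover the edges, first for two leaves and then in general.

\subsection{Two leaves}

For $v\ne0$, let $F_{v\bullet}$ be the map $z\mapsto(zF_{vu})_{u\ne0}$ from $Z$ to $\bigoplus_{u\ne0}Z$, and let $U_v$ be its image. The $U_v$ have dimension $d$, and they are independent because $F$ is unitriangular. For $t=(t_u)_{u\ne0}$, put
\[
\cQ(t)=t_a\otimes t_b-\sum_{u\text{ hidden}}(t_u\otimes t_u)Q_u .
\]
By \eqref{eq:quad}, $\cQ$ vanishes on every $U_v$.

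\begin{lemma}\label{lem:axes}
Let $\theta$ be generic, and let $c$ and $\tilde c$ be the children of a hidden vertex $v$. Then the zero set of $\cQ$ in $U_c\oplus U_{\tilde c}$ is $U_c\cup U_{\tilde c}$.
\end{lemma}

\begin{proof}
Define the bilinear map
\[
\Gamma(y,\tilde y)=\sum_{p:\,c\to a,\ q:\,\tilde c\to b}y\Lambda_p\otimes\tilde y\Lambda_q\;+\sum_{p:\,\tilde c\to a,\ q:\,c\to b}\tilde y\Lambda_p\otimes y\Lambda_q ,
\]
where both sums are over vertex-disjoint pairs of paths.

Put $y=z\Lambda_{vc}$ and $\tilde y=z\Lambda_{v\tilde c}$. Then $yF_{c\bullet}+\tilde yF_{\tilde c\bullet}$ is $zF_{v\bullet}$ with its $v$-coordinate set to zero. Since $\cQ(zF_{v\bullet})=0$,
\[
\cQ(yF_{c\bullet}+\tilde yF_{\tilde c\bullet})=(z\otimes z)Q_v=\Gamma(y,\tilde y).
\]
This holds for all values of $\Lambda_{vc}$ and $\Lambda_{v\tilde c}$, which do not otherwise occur in the two outer expressions. So those expressions agree for all $y$ and $\tilde y$.

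The set of $\theta$ for which $\Gamma$ has a zero in $\mathbb P(Z)\times\mathbb P(Z)$ is Zariski closed and defined over $\QQ$. Since $v$ is a fork, there is a pair of disjoint paths from $\{c,\tilde c\}$ to $\{a,b\}$. Put $I$ on their edges and $0$ on all other edges. Then $\Gamma$ is $y\otimes\tilde y$ or $\tilde y\otimes y$, which has no such zero. So the closed set is proper, and it contains no generic point.
\end{proof}

\begin{thm}\label{thm:edges}
In the setting of Theorem \ref{thm:vertices}, suppose that $\theta$ and $\theta'$ are also positive. Then $F_{uv}=F'_{uv}$ for all vertices $u$ and $v$.
\end{thm}

\begin{proof}
The two networks have the same vertices, the same matrices $F_{0v}$, and the same map $\cQ$. We first observe that
\begin{equation}\label{eq:top}
U_v=U'_{v'}\quad\Longrightarrow\quad v=v'\ \text{ and }\ F_{v\bullet}=F'_{v\bullet}.
\end{equation}
Indeed, an element of $U'_{v'}$ is determined by its $v'$-coordinate, so $F_{v\bullet}=F_{vv'}F'_{v'\bullet}$. Taking the $v$-coordinate gives $F_{vv'}F'_{v'v}=I$. If $v\ne v'$, this contradicts Lemma \ref{lem:basic}(c). This is the only use of positivity.

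The spaces $U_w$ and $U'_{w'}$ are both the image of $z\mapsto(zF_{0u})_{u\neq0}$. So $w=w'$ and $F_{w\bullet}=F'_{w\bullet}$. Every vertex other than $0$ can be reached from $w$. It therefore suffices to show that if $v$ is hidden and $F_{v\bullet}=F'_{v\bullet}$, then the same holds for the children $c,\tilde c$ of $v$ in $G$.

Let $c',\tilde c'$ be the children of $v$ in $G'$. By Lemma \ref{lem:basic}(b), $v$ has the same set $\Delta$ of proper descendants in both networks. Let $\KK$ be the field generated by the entries of the $\Lambda_e$ for the edges $e$ of $G$ with tail in $\Delta$. Let $\KK'$ be obtained from $\KK$ by adjoining the entries of the $\Lambda'_e$ for the edges of $G'$ with tail in $\Delta$. We claim that
\begin{equation}\label{eq:trdeg}
\operatorname{trdeg}(\KK'/\KK)\le2L^2 .
\end{equation}

Go through the hidden vertices $u\in\Delta$ in reverse topological order for $G'$. The tensor $Q'_u=Q_u$ is defined over $\KK$. So are the spans of its first factors and of its second factors in a minimal decomposition, and each span has dimension at most $L$.

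In $G'$, choose paths $p:u\to a$ and $q:u\to b$ that meet only in $u$, and let $e$ be the first edge of $p$. The path matrices from $u$ to $b$ are independent, by Proposition \ref{prop:sparse}(a). Apply to the second factor of $Q'_u$ a functional that equals $1$ on $\Lambda'_q$ and $0$ on the other path matrices. Since $u$ has outdegree two, the result is $\Lambda'_eY$, where $Y$ is a nonempty sum of path matrices starting at the head of $e$. The matrix $Y$ is invertible, and its entries have already been adjoined. So $\Lambda'_e$ is determined by at most $L$ new scalars. By symmetry, so is the matrix on the other edge leaving $u$. This proves \eqref{eq:trdeg}.

The $d$ rows of the $d\times2d$ matrix $(\Lambda_{vc}\ \Lambda_{v\tilde c})$ have entries that are algebraically independent over $\KK$. If each row were algebraically dependent over $\KK'$, then the transcendence degree of these entries would drop by at least $d$ on passing from $\KK$ to $\KK'$. For $d>2L^2$ this contradicts \eqref{eq:trdeg}. So some row $(y,\tilde y)$ is generic over $\KK'$.

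The vector $yF_{c\bullet}+\tilde yF_{\tilde c\bullet}$ is a row of $F_{v\bullet}=F'_{v\bullet}$ with its $v$-coordinate set to zero. Hence it lies in $U'_{c'}\oplus U'_{\tilde c'}$. That space is defined over $\KK'$, so it contains all of $U_c\oplus U_{\tilde c}$. Both spaces have dimension $2d$, so they are equal.

Now $\cQ$ vanishes on $U'_{c'}$ and on $U'_{\tilde c'}$. By Lemma \ref{lem:axes}, these two spaces are $U_c$ and $U_{\tilde c}$ in some order. Applying \eqref{eq:top} completes the induction.
\end{proof}

\subsection{Any number of leaves}\label{sec:many}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:basic}(a) and \ref{lem:forks}(b), Theorems \ref{thm:vertices} and \ref{thm:edges} apply to $G_{ab}$ and $G'_{ab}$ for every pair of leaves. Every hidden vertex is a fork for some pair. By genericity and Lemma \ref{lem:basic}(d), the columns of the matrices $H_v$, for $v$ hidden, are all distinct. So the identifications made for different pairs are consistent.

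We may therefore assume that $G$ and $G'$ have the same vertices, that $H_v=H'_v$ for all $v$, that $\cF_{ab}=\cF'_{ab}$ for all $a,b$, and that
\[
F_{uv}=F'_{uv}\qquad\text{whenever }u,v\in\cF_{ab}\cup\{0,a,b\}.
\]
By Lemma \ref{lem:forks}(a), this gives $F_{ua}=F'_{ua}$ for every hidden vertex $u$ and every leaf $a$.

Now let $u$ and $v$ be hidden, with $v\in\cF_{ab}$ and $u\notin\cF_{ab}$. If $F_{ua}=0$ or $F_{ub}=0$, then $F_{uv}=F'_{uv}=0$. Otherwise, by Menger's theorem, some hidden vertex other than $u$ lies on all paths from $u$ to $\{a,b\}$ in $G$. The last such vertex $z$ belongs to $\cF_{ab}$, again by Menger's theorem. Since $v$ is a fork, $z$ also lies on every path from $u$ to $v$. Hence
\begin{equation}\label{eq:cut}
F_{ua}^{-1}F_{ub}=F_{za}^{-1}F_{zb},\qquad F_{uv}=F_{ua}F_{za}^{-1}F_{zv}.
\end{equation}

The first equation determines $z$ within $\cF_{ab}$. To see this, take distinct forks $z_1,z_2$, named so that $z_1$ is not a descendant of $z_2$. The ratio $F_{z_2a}^{-1}F_{z_2b}$ does not involve the edges leaving $z_1$. The ratio for $z_1$ does depend on them, as one sees by keeping only two paths from $z_1$ to $a$ and $b$ that meet only in $z_1$. So the two ratios differ for generic $\theta$.

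It follows that the same vertex $z$ occurs in $G'$, and \eqref{eq:cut} gives $F_{uv}=F'_{uv}$.

Thus $F=F'$, and so $\Lambda=\Lambda'$. Generic edge matrices are nonzero, so the two networks have the same edges. Finally, $H_v=H'_v$ gives $m_v=m'_v$, and hence $\mu_v=\mu'_v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(1) Suppose that the differential of the parametrization had a nonzero kernel at generic points. By the constant rank theorem, some open set of positive parameters would be foliated by fibers of positive dimension. By Fubini's theorem, one of these fibers would contain infinitely many generic points. This contradicts Theorem \ref{thm:main} with $G'=G$.

So the dimension equals the number of parameters. There are $d^2$ for each edge and $d$ for each vertex, including $d$ for the distribution of $X_0$. A reduced network with $n+r-1$ hidden vertices has $2n+2r-1$ edges and $2n+r$ vertices.

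(2) By (1), the transcendence degree over $\QQ$ of the observed conditional distribution equals the number of coordinates of $\theta$. This is at least the number of coordinates of $\theta'$. The distribution is a polynomial function of $\theta'$, so $\theta'$ is generic and Theorem \ref{thm:main} applies.

(3) Networks with isomorphic reductions have the same model by Theorem \ref{thm:sul}. Conversely, suppose the models are equal. Name the reductions so that $G'$ has no more hidden vertices than $G$, and apply (2) to a generic positive $\theta$.
\end{proof}

\section{Limits of the theorem}\label{sec:sharp}

We end by showing that the number of states must grow with the level, that positivity cannot be dropped, and that hidden vertices of outdegree three cannot be allowed.

\begin{prop}\label{prop:lower}
If $2\le k\le2\ell+1$, then the conclusion of Theorem \ref{thm:main} fails for some network $G=G'$ of level $\ell$ with two leaves.
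\end{prop}

\begin{proof}
Take hidden vertices $v_0,\dots,v_\ell$, and put $v_{\ell+1}=a$ and $v_{\ell+2}=b$. Use the edge $0\to v_0$ and the edges $v_i\to v_{i+1}$ and $v_i\to v_{i+2}$ for $0\le i\le\ell$. This network is reduced and has level $\ell$.

If the conclusion held, then the proof of Corollary \ref{cor:main}(1) would give dimension $(2\ell+3)d^2+(\ell+4)d$. For $d\le2\ell$, this exceeds the dimension $k^3-1=d^3+3d^2+3d$ of the probability simplex.
\end{proof}

\begin{prop}\label{prop:slide}
For every $k\geq2$, the models of the two networks in Figure \ref{fig:slide} have the same Zariski closure.
\end{prop}

\begin{proof}
Take generic parameters on the left network, and put $R=F_{wx}=\Lambda_{wx}+\Lambda_{wu}\Lambda_{ux}$. On the right network, keep all the $m_v$ and the matrices $\Lambda_{wu},\Lambda_{ua},\Lambda_{xa}$, and set
\[
\Lambda'_{0x}=\Lambda_{0w}R,\qquad\Lambda'_{xw}=R^{-1},\qquad\Lambda'_{wb}=\Lambda_{wx}\Lambda_{xb},\qquad\Lambda'_{ub}=\Lambda_{ux}\Lambda_{xb}.
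\]
All the matrices $F_{0v}$ are unchanged, and hence so are all the $H_v$. In both networks,
\[
Q_x=\Lambda_{xa}\otimes\Lambda_{xb},\qquad Q_u=\Lambda_{ua}\otimes\Lambda_{ux}\Lambda_{xb},\qquad Q_w=\Lambda_{wu}\Lambda_{ua}\otimes\Lambda_{wx}\Lambda_{xb}.
\]
By Proposition \ref{prop:moment}, the two distributions agree. The substitution is birational: one recovers $R$ from $\Lambda'_{xw}$, then $\Lambda_{xb}=\Lambda'_{xw}F'_{wb}$, and then the remaining matrices. So the Zariski closures are equal.
\end{proof}

This substitution never takes positive parameters to positive parameters, because $R$ and $R^{-1}$ cannot both be contractions.

\begin{ex}
Consider the network with edges $0\to w$, $w\to c$, $w\to a$, $w\to b$, $c\to a$ and $c\to b$. No vertex can be contracted, but $w$ has outdegree three. For $t\neq0$, keep all the $m_v$ and substitute
\begin{align*}
\Lambda_{ca}&\mapsto t\Lambda_{ca}, & \Lambda_{wa}&\mapsto\Lambda_{wa}+(1-t)\Lambda_{wc}\Lambda_{ca},\\
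\Lambda_{cb}&\mapsto t^{-1}\Lambda_{cb}, & \Lambda_{wb}&\mapsto\Lambda_{wb}+(1-t^{-1})\Lambda_{wc}\Lambda_{cb}.
\end{align*}
This fixes every $H_v$ and $Q_c$. By \eqref{eq:quad}, it also fixes $Q_w$. The proofs of \eqref{eq:quad} and Proposition \ref{prop:moment} do not use outdegree two, so the distribution is unchanged. Positive parameters remain positive for $t$ near $1$. Hence the conditional distributions of this network are not identifiable for any $k\ge2$.
\end{ex}

We do not know whether the exponential bound on $k$ in Theorem \ref{thm:main} can be lowered to the linear bound of Proposition \ref{prop:lower}. It also remains open to find the corresponding statement for semi-directed networks without a known outgroup.

\end{document}
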